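# ON THE OPTIMAL RADIUS OF CONVERGENCE OF A TWO-STEP NEWTON-TYPE METHOD IN COMPLEX BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros and Hilout proved that the two-step Newton-type method (NTM) converges locally with order $1+2p$ under a $p$-Hölder and a center $p$-Hölder condition, when the domain contains the uniqueness ball, of radius $r^*$. We show that in complex Banach spaces the center condition alone gives cubic convergence on the larger ball of radius $(1-1/\sqrt5)\,r^*/(1+p)$. This radius and the error bounds are optimal under the center condition. In real spaces the same radius is false in general, even under both conditions, unless $p=1$ and the two constants coincide. In the complex case we also treat domains of any radius and find the optimal radius of Newton's method (NM). Numerical examples are included.

*Mathematics Subject Classification.* 65J15, 65H10, 46G20, 30C80.

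*Key words and phrases.* Newton-type method, complex Banach space, radius of convergence, center-Hölder condition, Schwarz lemma.

## 1. INTRODUCTION

We consider the approximation of a solution $x^*$ of the equation

$$F(x)=0, \tag{1.1}$$

where $\mathcal X\ne\{0\}$ and $\mathcal Y$ are Banach spaces, $\mathcal D\subseteq\mathcal X$ is open and convex, $F:\mathcal D\to\mathcal Y$ is Fréchet-differentiable, and $F'(x^*)$ has a bounded inverse. We write $U(x,r)$ for the open ball with center $x$ and radius $r$.

A radius of convergence tells how accurate a starting point must be for an iteration to succeed. We study this radius for Newton's method (NM),

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n), \tag{1.2}$$

and chiefly for the Newton-type method (NTM) of Traub [15] and Potra and Pták [12], which uses each derivative twice:

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=y_n-F'(x_n)^{-1}F(y_n). \tag{1.3}$$

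The usual hypotheses, with $p\in(0,1]$ and $0<L_0\le L$, are the Hölder condition

$$\|F'(x^*)^{-1}(F'(x)-F'(y))\|\le L\|x-y\|^p\qquad(x,y\in\mathcal D) \tag{1.4}$$

and the center-Hölder condition

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le L_0\|x-x^*\|^p\qquad(x\in\mathcal D). \tag{1.5}$$

The invertibility radius and the uniqueness radius associated with (1.5) are

$$r_0=L_0^{-1/p},\qquad r^*=\Big(\frac{1+p}{L_0}\Big)^{1/p}.$$

For (NM) and $p=1$, the radius $2/(3L)$ is due to Rheinboldt [13] and to Traub and Woźniakowski [16]. Optimal radii under Hölder and majorant conditions are found in [7], [8], [18]. Combining (1.4) with (1.5), as Argyros did (see [2], [5]), gives the radius

$$r_p=\Big(\frac{1+p}{(1+p)L_0+L}\Big)^{1/p}.$$

For (NTM), Argyros and Hilout [5, Theorem 2.2 and Proposition 2.4] assumed (1.4), (1.5) and $U(x^*,r^*)\subseteq\mathcal D$. They proved convergence of order $1+2p$ from the ball of radius

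$$r^c=(t^c/L)^{1/p},\qquad c=L/L_0, \tag{1.6}$$

where $t^c\in(0,c)$ is the least zero of an explicit function. Later work on two-step and frozen-derivative methods includes Magreñán and Argyros [10], Amat et al. [1], and Argyros and George [4], who use generalized Lipschitz conditions on restricted domains. Estimates of this kind do not distinguish real from complex scalars.

We show that the scalar field changes the answer, and we find the answer for complex scalars. If $\mathcal X,\mathcal Y$ are complex, $U(x^*,r^*)\subseteq\mathcal D$, and only (1.5) is assumed, then (NTM) converges from the ball of radius

$$R=\Big(1-\frac1{\sqrt5}\Big)\frac{r^*}{1+p},\qquad\text{and}\qquad \|x_{n+1}-x^*\|\le\frac{\|x_n-x^*\|^3}{R^2}. \tag{1.7}$$

The radius $R$ is optimal under (1.5) in every complex Banach space. It remains optimal when (1.4) is added, provided $L\ge2^{1-p}L_0$, which is automatic for $p=1$.

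Unless $p=1$ and $L=L_0$, the radius $R$ is strictly larger than every radius that can be deduced from (1.4) and (1.5) by an argument valid in real spaces. The ratio grows exponentially in $1/p$ (Proposition 2.7). In particular, the restriction to complex spaces cannot simply be dropped. In the exceptional case $R\approx0.5528/L$ and $r^c\approx0.4792/L$, but this gain needs only the standard estimates.

A Fréchet-differentiable operator between complex spaces is holomorphic, and convergence radii for such operators have a long history; see [3], [14], [17], [18]. Cauchy's inequalities already yield cubic convergence of (NTM) on some ball that does not depend on $L$. Our contribution is the exact ball and the exact error bound. For comparison, the $\gamma$-theory gives (NM) the radius $(5-\sqrt{17})/(4\gamma)$, where $\gamma$ is Smale's constant at $x^*$ [14], [18]. For $p=1$ our class contains operators with $\gamma=L_0/2$, so that route guarantees less than $0.44/L_0$. With $U(x^*,r^*)\subseteq\mathcal D$ we obtain $2/(3L_0)$ for (NM) and $(1-1/\sqrt5)/L_0$ for (NTM).

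The main tool is the solution of an extremal problem for bounded holomorphic functions. Its proof follows the classical idea of duality with a positive kernel [9]. As in Bohr's theorem [6], constants are extremal up to a critical radius and Möbius maps do better beyond it.

Section 2 contains the convergence analysis, for domains of any radius, and the proofs of optimality. Section 3 contains the examples.

## 2. LOCAL CONVERGENCE ANALYSIS OF (NTM)

Fix $p\in(0,1]$, $L_0>0$ and $\rho>0$. Our hypothesis is the following.

**(H)** $\mathcal X,\mathcal Y$ are complex Banach spaces, $F:\mathcal D\to\mathcal Y$ is Fréchet-differentiable (over $\mathbb C$), $F(x^*)=0$, $F'(x^*)$ has a bounded inverse, $U(x^*,\rho)\subseteq\mathcal D$, and (1.5) holds for $x\in U(x^*,\rho)$.

The setting of [5] corresponds to $\rho=r^*$. Define the constants

$$M=L_0\rho^p,\qquad K=\frac M\rho,\qquad \bar r=\min\Big\{\rho,\frac1K\Big\},\qquad \sigma=1-\frac1{\sqrt5}.$$

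Let $\mathcal S$ be the set of holomorphic functions $f$ on the unit disc with $|f|\le1$. It contains the functions

$$s_b(z)=\frac{z-b}{1-bz}\qquad(-1\le b\le1),$$

among them $s_{-1}\equiv1$ and $s_1\equiv-1$. For $0\le\tau<1$ put

$$\Lambda_\tau(f)=f(\tau)-\int_0^1t\,f(t\tau)\,dt,\qquad \kappa(\tau)=\max_{-1\le b\le1}\Lambda_\tau(s_b). \tag{2.1}$$

**Lemma 2.1.** *For all $f\in\mathcal S$ and $\tau\in[0,1)$,*

$$|\Lambda_\tau(f)|\le\kappa(\tau). \tag{2.2}$$

*The function $\kappa$ is continuous and nondecreasing, $\frac12\le\kappa<\frac32$, and $\kappa(\tau)\to\frac32$ as $\tau\to1$. Moreover, $\kappa(\tau)=\frac12$ if and only if $\tau\le\tau_0$, where $\tau_0$ is the unique root in $(0,1)$ of*

$$\chi(\tau):=\frac1{1+\tau}-\frac{\tau-\ln(1+\tau)}{\tau^2}-\frac14=0.$$

*One has $\tau_0>3/5$; numerically, $\tau_0\approx0.664$.*

*Proof.* Put $w_b(z)=(1-z^2)/(1-bz)^2$ and $w(z)=w_{-1}(z)=(1-z)/(1+z)$. Direct computation gives

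$$\frac{d}{db}\Lambda_\tau(s_b)=-\Lambda_\tau(w_b),\qquad 1-s_b^2=(1-b^2)w_b,\qquad \Lambda_\tau(w)=2\chi(\tau). \tag{2.3}$$

For $0\le t<1$, the logarithmic derivative of $w(t\tau)/w(\tau)$ with respect to $\tau$ is
$$\frac2{1-\tau^2}-\frac{2t}{1-t^2\tau^2}>0.$$
Hence $\Lambda_\tau(w)/w(\tau)$ decreases strictly from $1/2$ to $-\infty$ on $[0,1)$. So $\tau_0$ exists and is unique, and $\Lambda_\tau(w)\ge0$ exactly when $\tau\le\tau_0$. Since $\ln1.6>0.465$, we have $\chi(3/5)>0$, and so $\tau_0>3/5$.

Let $a\ge0$ and $g$ be continuous real functions on $[0,\tau]$, with $g$ nondecreasing. Then

$$\Lambda_\tau(ag)-g(\tau)\Lambda_\tau(a)=\int_0^1t\,a(t\tau)\big(g(\tau)-g(t\tau)\big)\,dt\ge0. \tag{2.4}$$

For $v\in(-1,1)$, consider the Poisson kernel and a companion function:

$$P_\theta(v)=\frac{1-v^2}{1-2v\cos\theta+v^2},\qquad k_\theta(v)=\frac{v}{1-2v\cos\theta+v^2}.$$

The function $k_\theta$ is increasing, because $k_\theta'(v)=(1-v^2)/(1-2v\cos\theta+v^2)^2$.

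By dilation, it suffices to prove (2.2) for $f\in\mathcal S$ holomorphic near the closed unit disc.

*Case 1: $\tau\le\tau_0$.* We have $P_\theta=w\cdot(1+2(1+\cos\theta)k_\theta)$. The second factor is positive and nondecreasing on $[0,\tau]$, and $\Lambda_\tau(w)\ge0$. So $\Lambda_\tau(P_\theta)\ge0$ by (2.4). Poisson's formula now gives

$$|\Lambda_\tau(f)|=\Big|\frac1{2\pi}\int_{-\pi}^{\pi}f(e^{i\theta})\Lambda_\tau(P_\theta)\,d\theta\Big|\le\frac1{2\pi}\int_{-\pi}^{\pi}\Lambda_\tau(P_\theta)\,d\theta=\Lambda_\tau(1)=\frac12.$$

Thus $\kappa(\tau)=1/2$ and (2.2) holds.

*Case 2: $\tau>\tau_0$.* The function $b\mapsto\Lambda_\tau(s_b)$ equals $1/2$ at $b=-1$ and $-1/2$ at $b=1$. By (2.3), its derivative at $-1$ is positive. Therefore $\kappa(\tau)>1/2$, and the maximum is attained at some $b\in(-1,1)$. For this $b$, (2.3) gives $\Lambda_\tau(1-s_b^2)=0$. Since $k_\theta\circ s_b$ is increasing, (2.4) yields

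$$m(\theta):=\Lambda_\tau\big((1-s_b^2)\,(k_\theta\circ s_b)\big)\ge0.$$

Write $f=h\circ s_b$, where $h\in\mathcal S$ is holomorphic near the closed disc. Then

$$h(v)=h(0)(1-v^2)+v\,h_1(v),\qquad h_1(v)=\frac{h(v)-h(0)}v+h(0)v.$$

On the unit circle, $h_1(e^{i\theta})=e^{-i\theta}h(e^{i\theta})+2i\,h(0)\sin\theta$. Apply Poisson's formula to $h_1$. Since $P_\theta(v)$ is even in $\theta$ and $vP_\theta(v)=(1-v^2)k_\theta(v)$, we get, for $v\in(-1,1)$,

$$h(v)=h(0)(1-v^2)+\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\theta}h(e^{i\theta})\,(1-v^2)k_\theta(v)\,d\theta.$$

Substitute $v=s_b(z)$ and apply $\Lambda_\tau$. The first term vanishes, so

$$\Lambda_\tau(f)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-i\theta}h(e^{i\theta})\,m(\theta)\,d\theta.$$

The choice $h(v)=v$ shows that $m$ has mean value $\Lambda_\tau(s_b)=\kappa(\tau)$. As $m\ge0$ and $|h|\le1$, (2.2) follows.

It remains to check the other properties of $\kappa$. It is continuous, being the maximum of a jointly continuous function over a compact set. If $\tau'<\tau$, then $\Lambda_{\tau'}(f)=\Lambda_\tau(\tilde f)$ with $\tilde f(z)=f(\tau'z/\tau)\in\mathcal S$, so $\kappa(\tau')\le\kappa(\tau)$. For $|b|<1$ we have $|s_b|<1$ on $[0,\tau]$, whence $\kappa(\tau)<3/2$. Finally, for $|b|<1$,

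$$\lim_{\tau\to1}\kappa(\tau)\ge1-\int_0^1t\,s_b(t)\,dt,$$

and the right side tends to $3/2$ as $b\to1$. □

On $[0,\bar r)$ define

$$\beta(r)=\frac{Kr}{1-Kr},\qquad q(r)=\kappa\Big(\frac r\rho\Big)\beta(r),\qquad \Phi(r)=\beta(r)\,q(r)\Big(1+\frac{q(r)}2\Big)r, \tag{2.5}$$

and put

$$R=\sup\{r\in(0,\bar r):\Phi(r)<r\},\qquad R_N=\sup\{r\in(0,\bar r):q(r)<1\}. \tag{2.6}$$

The functions $q(r)$ and $\Phi(r)/r$ are continuous, strictly increasing, and tend to $0$ with $r$. The function $\Phi(r)/r^3$ is increasing as well.

Both methods are unaffected by translating $x$ and by composing $F$ on the left with an invertible linear operator. In the proofs we therefore replace $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$ and assume

$$\mathcal Y=\mathcal X,\qquad x^*=0,\qquad F(x)=x-G(x),\qquad G(0)=0,\qquad G'(0)=0. \tag{2.7}$$

Condition (1.5) then reads $\|G'(x)\|\le L_0\|x\|^p$. Whenever $F'(x)$ is invertible, we have the usual error representation (compare [5, Lemma 2.1])

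$$v-F'(x)^{-1}F(v)=F'(x)^{-1}\big(G(v)-G'(x)v\big). \tag{2.8}$$

**Lemma 2.2.** *Assume (H) and (2.7). If $\|x\|=r<\rho$, then*

$$\|G'(x)\|\le Kr,\qquad \|G(x)\|\le\frac K2r^2,\qquad \|G'(x)x-G(x)\|\le\kappa\Big(\frac r\rho\Big)Kr^2. \tag{2.9}$$

*Proof.* Write $x=ru$ with $\|u\|=1$, and put $\tau=r/\rho$. Let $h\in\mathcal X$ and $\phi\in\mathcal X^*$ have norm one. The derivative of a holomorphic operator is holomorphic [11]. So $z\mapsto\phi(G'(\rho zu)h)$ is holomorphic on the unit disc. It vanishes at $0$ and is bounded by $M$. By the Schwarz lemma it equals $Mzf(z)$ for some $f\in\mathcal S$. Thus

$$\phi(G'(tx)h)=Kr\,t\,f(t\tau)\qquad(0\le t\le1).$$

Taking $t=1$ and the supremum over $\phi$ and $h$ gives the first estimate. For $h=u$ we obtain

$$\phi(G(x))=Kr^2\int_0^1t\,f(t\tau)\,dt,\qquad \phi\big(G'(x)x-G(x)\big)=Kr^2\Lambda_\tau(f).$$

The other two estimates follow from $|f|\le1$ and (2.2), on taking the supremum over $\phi$. □

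We can now prove the main result.

**Theorem 2.3.** *Assume (H), and let $x_0\in U(x^*,R)$. Then (NTM) is well defined, $x_n$ and $y_n$ stay in $U(x^*,R)$, and $x_n\to x^*$. The errors $e_n=\|x_n-x^*\|$ satisfy*

$$\|y_n-x^*\|\le q(e_n)e_n,\qquad e_{n+1}\le\Phi(e_n), \tag{2.10}$$

*and consequently*

$$e_{n+1}\le e_n^3/R^2,\qquad e_n\le R\,(e_0/R)^{3^n}. \tag{2.11}$$

*The solution $x^*$ is unique in $U(x^*,\min\{\rho,2/K\})$. The radius $R$ is given as follows.*

*(i) If $M\le2/5$, then $R=R_N=\rho$.*

*(ii) If $M>2/5$, then $R<R_N<\bar r$, and these numbers are the unique positive roots of $\Phi(r)=r$ and $q(r)=1$, respectively.*

*(iii) If $M\ge M_0:=\sigma/\tau_0\approx0.833$, in particular if $\rho\ge r_0$, then*

$$R=\frac\sigma K=\frac{\sigma\rho^{1-p}}{L_0},\qquad \Phi(r)=\frac{K^2r^3(4-3Kr)}{8(1-Kr)^3}\quad(0\le r\le R). \tag{2.12}$$

*For $\rho=r^*$ this gives (1.7), with uniqueness in $U(x^*,r^*)$.*

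*Proof.* We begin with (i)–(iii). If $M\le2/5$, then $\bar r=\rho$ and $\beta<2/3$ on $(0,\rho)$. Since $\kappa<3/2$, we get $q(r)<1$ and $\Phi(r)<r$ there. This proves (i).

Let $M>2/5$ and $r\to\bar r$. If $M\ge1$, then $q(r)\to\infty$. If $M<1$, then $q(r)\to\frac32M/(1-M)>1$. In both cases $R_N<\bar r$ and $q(R_N)=1$. Hence

$$\frac{\Phi(R_N)}{R_N}=\frac3{2\kappa(R_N/\rho)}>1,$$

which proves (ii).

Let $M\ge M_0$. Then $\sigma/K\le\tau_0\rho$. For $r\le\sigma/K$, Lemma 2.1 gives $\beta=2q$, so $\Phi(r)=q^2(2+q)r$. This is the formula in (2.12). Since $q^3+2q^2-1=(q+1)(q^2+q-1)$, the equation $q^2(2+q)=1$ has the positive root

$$q_*=\frac{\sqrt5-1}2=\frac{\sigma}{2(1-\sigma)}.$$

It corresponds to $Kr=\sigma$, so $R=\sigma/K$. Also $M_0<1$, because $\sigma<3/5<\tau_0$, and $\rho\ge r_0$ means $M\ge1$. This proves (iii).

Now assume (2.7), and suppose that $r=\|x_n\|<R$. By (2.9) and the Neumann series, $F'(x_n)=I-G'(x_n)$ is invertible, and $\|F'(x_n)^{-1}\|\le1/(1-Kr)$. From (2.8) with $v=x=x_n$, and from (2.9),

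$$\|y_n\|\le\frac{\kappa(r/\rho)Kr^2}{1-Kr}=q(r)\,r\le r.$$

The last inequality holds because $r<R\le R_N$. Thus $y_n\in U(0,R)$. Taking $v=y_n$ in (2.8), we find

$$\|x_{n+1}\|\le\frac{\frac K2\|y_n\|^2+Kr\|y_n\|}{1-Kr}\le\Phi(r).$$

For $r<r'<R$ we have $\Phi(r)\le r^3\Phi(r')/r'^3\le r^3/r'^2$. Letting $r'\to R$ gives $\Phi(r)\le r^3/R^2\le r$. By induction the iterates are well defined, stay in $U(0,R)$, and satisfy (2.10) and (2.11). In particular $x_n\to0$.

Finally, if $F(x)=0$ and $\|x\|<\rho$, then $\|x\|=\|G(x)\|\le K\|x\|^2/2$. So $x=0$ or $\|x\|\ge2/K$. For $\rho=r^*$ we have $K=(1+p)/r^*$, and hence $2/K\ge r^*$. □

Next we show that the radius and the error bounds are sharp. We write $\ell_1^d$ for $\mathbb C^d$ with the norm $\sum_j|\xi_j|$. The norm of a matrix on this space is the largest norm of a column. Note that $\|G'(x)\|\le K\|x\|$ implies $\|G'(x)\|\le L_0\|x\|^p$ on $U(0,\rho)$.

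**Theorem 2.4.** *(a) Let $M\ge M_0$, and let $\mathcal X\ne\{0\}$ be any complex Banach space. There are an operator $F$ on $\mathcal D=U(0,\rho)$ and a unit vector $u$ with these properties:*

- *$F$ satisfies (H) with $x^*=0$, and (1.4) with $L=2^{1-p}L_0$;*
- *if $x_0=ru$ with $0<r<R$, both inequalities in (2.10) are equalities for all $n$;*
- *if $x_0=Ru$, then (NTM) gives $x_n=x_0$ for all $n$, although $F(x_0)\ne0$.*

*(b) Let $M>0$ be arbitrary, and let $\mathcal D=U(0,\rho)\subset\ell_1^2$. For each $r\in(0,R)$ there are $F$ satisfying (H) with $x^*=0$, and $x_0$ of norm $r$, for which both inequalities in (2.10) are equalities at $n=0$. For each $R'\in(R,\rho]$ there are such an $F$ and $x_0\in U(0,R')$ for which $x_1$ is undefined or $\|x_1\|>R'$.*

*Proof.* (a) Choose $u\in\mathcal X$ and $\phi\in\mathcal X^*$ with $\|u\|=\|\phi\|=\phi(u)=1$. Let $F=I-G$, where

$$G(x)=\frac K2\phi(x)^2u. \tag{2.13}$$

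Then $\|G'(x)\|\le K\|x\|$. For $x,y\in\mathcal D$,

$$\|G'(x)-G'(y)\|\le K\|x-y\|\le K(2\rho)^{1-p}\|x-y\|^p=2^{1-p}L_0\|x-y\|^p.$$

Let $x_n=ru$ with $0<r\le R$. Then $F'(x_n)$ is invertible, $F'(x_n)u=(1-Kr)u$, and $\kappa(r/\rho)=1/2$. By (2.8), $y_n=-q(r)ru$ and $x_{n+1}=\Phi(r)u$. The claims follow, because $\Phi(R)=R$ and $F(Ru)=R(1-\sigma/2)u\neq0$.

(b) Fix $r\in(0,\bar r)$, and choose $b$ with $\Lambda_{r/\rho}(s_b)=\kappa(r/\rho)$. For $|\xi|<\rho$ put $g(\xi)=K\int_0^\xi\zeta\,s_b(\zeta/\rho)\,d\zeta$. Then

$$|g'(\xi)|\le K|\xi|,\qquad rg'(r)-g(r)=\kappa(r/\rho)Kr^2. \tag{2.14}$$

Let $F=I-G$, where

$$G(\xi,\eta)=\Big(0,\ g(\xi)+K\xi\eta+\frac K2\eta^2\Big).$$

The columns of $G'(\xi,\eta)$ have norms $|g'(\xi)+K\eta|$ and $K|\xi+\eta|$. Both are at most $K(|\xi|+|\eta|)$, so (H) holds.

Take $x_0=(r,0)$. The operator $F'(x_0)$ is invertible and multiplies $(0,1)$ by $1-Kr$. By (2.8) and (2.14), $y_0=(0,\eta_0)$ with $\eta_0=-q(r)r$. If $y_0\in\mathcal D$, as is the case for $r<R$, then

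$$x_1=\Big(0,\ \frac{\frac K2\eta_0^2-Kr\eta_0}{1-Kr}\Big)=(0,\Phi(r)).$$

This proves the first claim.

If $R<R'\le\bar r$, then $\Phi(r)>R'$ for $r<R'$ close to $R'$. For such $r$, either $y_0\notin\mathcal D$ or $\|x_1\|>R'$. If $\bar r<R'\le\rho$, then $(1/K,0)\in U(0,R')$, and $F'$ is singular at this point. □

**Remark 2.5.** Two limits of these optimality statements should be noted.

(a) Let $M\ge M_0$, and add (1.4) with $L_0\le L<2^{1-p}L_0$. We do not determine the exact radius for this smaller class. It lies between $R$ and $2^{1-p}(L_0/L)R<2R$. Indeed, replace $K$ in (2.13) by $K'=2^{p-1}(L/L_0)K$. Then (1.4) holds with constant $L$, and the point $(\sigma/K')u$ is either stationary or outside $\mathcal D$.

(b) For $2/5<M<M_0$, Theorem 2.4 shows that no larger ball is guaranteed to contain the iterates that start in it. It does not produce a divergent sequence at distance $R$. This range does not occur under the hypotheses of [5], where $M=1+p$.

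The same lemmas give the optimal radius of (NM) for every $M$. Thus Theorem 2.3(i) and (ii) compare the two methods themselves, and not just two lower bounds for their radii.

**Proposition 2.6.** *Under (H), (NM) is well defined and converges to $x^*$ from every $x_0\in U(x^*,R_N)$, with $e_{n+1}\le q(e_n)e_n$. If $M>2/5$, there is an operator on $U(0,\rho)\subset\ell_1^3$ satisfying (H) for which (NM) has a cycle of period three at distance $R_N$ from $x^*=0$. If $M\ge2/(3\tau_0)$, then $R_N=2/(3K)$. In particular, $R_N=2/(3L_0)$ for $p=1$ and $\rho=r^*$.*

*Proof.* The estimate for $y_n$ in the proof of Theorem 2.3 is valid for all $r<R_N$. It gives $e_{n+1}\le q(e_n)e_n\le q(e_0)e_n$, and hence convergence. If $M\ge2/(3\tau_0)$, then at $r=2/(3K)$ we have $\kappa(r/\rho)=1/2$ and $\beta(r)=2$, so $q(r)=1$.

Let $M>2/5$ and $r=R_N$, and take $g$ as in (2.14). Let $u_j$ be the standard basis of $\ell_1^3$, with indices modulo $3$. For $x=\sum_j\xi_ju_j$ put

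$$G(x)=\sum_j\big(K\xi_j\xi_{j+1}-g(\xi_j)\big)u_{j+1}.$$

Then

$$G'(x)u_j=\big(K\xi_{j+1}-g'(\xi_j)\big)u_{j+1}+K\xi_{j-1}u_j,$$

so $\|G'(x)\|\le K\|x\|$ and $F=I-G$ satisfies (H). At $x=ru_j$ the derivative $F'(x)$ is invertible, and

$$G(x)-G'(x)x=\kappa(r/\rho)Kr^2u_{j+1},\qquad F'(x)u_{j+1}=(1-Kr)u_{j+1}.$$

By (2.8), (NM) maps $ru_j$ to $q(r)ru_{j+1}=ru_{j+1}$. □

We now show that the radius (2.12) is out of reach of any argument that applies to real spaces.

**Proposition 2.7.** *Let $p\in(0,1]$ and $0<L_0\le L$, with $p<1$ or $L>L_0$. There is $F:\mathbb R\to\mathbb R$ satisfying (1.4) and (1.5) with $x^*=0$, for which (NTM) is stationary at a point $\hat r$ with*

$$0<\hat r<\min\{\sigma,\ (2-\sqrt2)^{1/p}\}\,r_0. \tag{2.15}$$

*Proof.* By scaling we may assume $L_0=1$, so that $r_0=1$ and $L=c$. Put

$$\psi(t)=\min\{c|1-t|^p,\ 1+|t|^p\}.$$

This function is $p$-Hölder with constant $c$. It satisfies $\psi(1)=0$, and $|1-\psi(t)|\le|t|^p$ because $1\le|t|^p+|1-t|^p$. For $0<r<1$ let $F=I-G$, where

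$$G(x)=r^p\int_0^x\big(1-\psi(s/r)\big)\,ds.$$

Then (1.4) and (1.5) hold on $\mathbb R$. Starting from $x_0=r$, formula (2.8) gives $y_0=-\mu r$ and $x_1=H(r)r$, where

$$\lambda=\frac{r^p}{1-r^p},\qquad \mu=\lambda\int_0^1\psi(t)\,dt,\qquad H(r)=\lambda\int_0^\mu\psi(-t)\,dt.$$

The function $H$ is continuous and increases strictly from $0$ to $\infty$. Let $\hat r$ be the root of $H=1$, and take $F$ with $r=\hat r$.

Since $p<1$ or $c>1$, we have $\psi(t)>1-t$ on $(0,1)$, so $\mu>\lambda/2$. Also $\psi(-t)\ge(1+t)^p\ge1$ for $t\ge0$. Thus $H>\lambda^2/2$. At $\hat r$ this gives $\lambda<\sqrt2$, that is, $\hat r^p<2-\sqrt2$.

At $r=\sigma$ we have $\lambda\ge\sigma^p/(1-\sigma)=2q_*\sigma^{p-1}$, and so $\mu>q_*$. Using $\sigma(1+q_*)=2/\sqrt5$ and $q_*^2(2+q_*)=1$, we get

$$H(\sigma)>2q_*\sigma^{p-1}(1+q_*)^{p-1}\int_0^{q_*}(1+t)\,dt=\Big(\frac2{\sqrt5}\Big)^{p-1}\ge1.$$

Hence $\hat r<\sigma$. □

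Under the assumptions of Proposition 2.7, every radius guaranteed by (1.4) and (1.5) in real spaces is at most $\hat r$. This applies to $r^c$. For $\rho\ge r_0$, formula (2.12) gives $R\ge\sigma r_0$. Therefore

$$r^c\le\hat r<R,\qquad R/\hat r>\sigma\,(2-\sqrt2)^{-1/p}.$$

**Remark 2.8.** (a) Lemma 2.2 uses (1.5) only through the bound $\|G'\|\le M$. So Theorem 2.3 holds under any center condition $\|G'(x)\|\le\omega_0(\|x\|)$ with $\omega_0$ nondecreasing, on taking $M=\omega_0(\rho)>0$.

(b) Theorem 2.3 applies to a real equation whenever $F$ is the restriction of a complex operator satisfying (H). For real starting points the two iterations coincide.

(c) For real polynomial operators of degree at most three, no complex estimate is needed. Suppose (1.5) holds with $p=1$ on the real ball $U(x^*,1/L_0)$. In the normalization (2.7), comparing the quadratic and cubic terms gives

$$G'(x)x-G(x)=\tfrac38\,G'\big(\tfrac43x\big)x.$$

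Since $\frac43\sigma<1$, the estimates (2.9) hold with $K=L_0$ and $\kappa=1/2$ for $r\le\sigma/L_0$. The proof of Theorem 2.3 then gives convergence and (2.11) with $R=\sigma/L_0$.

## 3. APPLICATIONS

The first two examples are complex versions of test problems from [5]. All values of $r^c$ are computed from (1.6) and the values of $t^c$ tabulated there. Decimals are rounded.

**Example 3.1.** Let $F(z)=e^z-1$ on the unit disc, with $x^*=0$. Conditions (1.4) and (1.5) hold with $p=1$, $L=e$ and $L_0=e-1$, as on the real interval. With $\rho=1$, Theorem 2.3(iii) gives

$$R=\frac{\sigma}{e-1}=0.3217,\qquad\text{whereas}\qquad r^c=0.2243.$$

(The value printed in [5] is $0.2572$, which is also smaller than $R$.) The choice $\rho=\ln2$ allows $M=1$ and gives $R=\sigma\ln2=0.3832$.

**Example 3.2.** Let $\mathcal X=\mathcal Y$ be the space of continuous complex functions on $[0,1]$ with the maximum norm. On $\mathcal D=U(0,1)$ define

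$$F(h)(s)=h(s)-5\int_0^1s\,\theta\,h(\theta)^3\,d\theta.$$

Here $x^*=0$ and $\|F'(h)-I\|\le7.5\|h\|^2$. With $p=1$, $L_0=7.5$, $L=15$ and $\rho=1$, we get

$$r^c=0.0452<r_p=0.0667<R=0.0737<R_N=0.0889.$$

Thus the new radius of (NTM) exceeds the earlier radius $r_p$ of (NM). For $p=1$ and $\rho\ge r_0$, this happens exactly when $L/L_0>(1+\sqrt5)/2$. The choice $\rho=7.5^{-1/2}$ allows $M=1$ and gives $R=0.2018$.

**Example 3.3.** The table compares the radii for $L=2L_0$ and $\rho=r^*$, in units of $r_0$. In this case $R/r_0=\sigma(1+p)^{1/p-1}$. By Theorem 2.4(a), the last column is optimal in complex spaces even when both (1.4) and (1.5) are assumed.

*Comparison table*

| $p$ | $r^c/r_0$, (NTM) | $r_p/r_0$, (NM) | $R/r_0$, (NTM), complex spaces |
|---|---|---|---|
| $1$ | $0.3390$ | $0.5000$ | $0.5528$ |
| $0.5$ | $0.1028$ | $0.1837$ | $0.8292$ |
| $0.2$ | $2.71\cdot10^{-3}$ | $7.42\cdot10^{-3}$ | $1.1463$ |
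| $0.1$ | $6.18\cdot10^{-6}$ | $3.16\cdot10^{-5}$ | $1.3034$ |

In the last two rows $R$ exceeds $r_0$, the distance at which the derivative of a real operator may already be singular.

## CONCLUSION

In complex Banach spaces, the local convergence theorem of Argyros and Hilout holds without the Hölder condition, with order three, and with the radius $(1-1/\sqrt5)\,r^*/(1+p)$. Under the center-Hölder condition this radius is optimal, and one quadratic operator attains the error bound (2.10) at every step. The same analysis gives the optimal radius of (NM) in complex spaces. For general real operators the radius obtained for (NTM) fails unless $p=1$ and $L=L_0$.
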